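\documentclass[11pt, oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ee}{\mathrm{e}}

\title{A Note on Ratios of Higher-Order Supermodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li showed that polynomially many queries give no bounded approximation for the ratio of two monotone supermodular functions on $n$ elements. We determine how far this extends to supermodularity of higher order $k$. For integer values between $1$ and $M=n^{\Theta(1)}$, polynomially many queries cannot beat the factor $M^{1-o(1)}$ when $k=n^{o(1)}$, and they find an exact optimum when $k=n^{\Omega(1)}$. This follows from upper and lower bounds, valid for all $k$ and $M$, on the number of queries and on its trade-off with the approximation factor.
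\end{abstract}

For a set function $p$ on a ground set $E$ of size $n$, and disjoint sets $T,A\subseteq E$, write
\begin{align*}
p[T,A]=\sum_{B\subseteq A}(-1)^{|B|}\,p(T\cup B).
\end{align*}
We call $p$ \emph{non-increasing of order $k$} if $p[T,A]\geq 0$ whenever $1\leq |A|\leq k$, and \emph{non-decreasing of order $k$} if $S\mapsto p(E\setminus S)$ is non-increasing of order $k$. The functions of order two are exactly the monotone supermodular functions, and the classes shrink as $k$ grows. For $k\geq n$, the non-decreasing ones count the weight of the hyperedges inside $S$ in a non-negatively weighted hypergraph, and the non-increasing ones are constants minus coverage functions. This hierarchy goes back to Choquet~\cite{choquet}; see~\cite{berczi,ressel} for recent work on it.

We study the problem of minimizing $h(S)=f(S)/g(S)$, where $f,g:2^{E}\rightarrow\{1,\ldots,M\}$ are both non-increasing or both non-decreasing of order $k$, and $k,M\geq 2$ are known. A query $S$ reveals $f(S)$ and $g(S)$. An algorithm \emph{achieves factor $\alpha$} if, on every instance, it returns a set $S$ with $h(S)\leq\alpha\min h$ with probability at least $2/3$. Factor $M$ is trivial: return $\emptyset$ in the non-increasing case and $E$ in the non-decreasing case.

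The supermodular ratio problem was proposed in~\cite{bai}. Li~\cite{li} proved that, with unrestricted values, polynomially many queries achieve no bounded factor. Both instances in~\cite{li} contain a piecewise linear function of $|S|$ that fails the condition of order three. The guarantees for ratios of general monotone functions in~\cite{qian,sonthalia} depend on parameters such as curvature; see also~\cite{bai,perrault} for the submodular case. For bounded integer values, reconstruction algorithms are known at the two ends of the hierarchy. Order two needs at most $n^{O(M)}$ queries (cf.~\cite{ry}), and Chakrabarty and Huang~\cite{ch} recover a coverage function with $O(nM)$ queries. We are not aware of earlier bounds that interpolate between these two cases.

Our bounds are expressed through
\begin{align*}
d=\min\Big\{i\geq 1:\ \binom{k+i-1}{i}\geq M\Big\}.
\end{align*}
Thus $d=M-1$ for $k=2$, $d=\Theta(M^{1/(k-1)})$ for fixed $k$, and $d=1$ for $k\geq M$. Theorem~\ref{thm:queries} shows that $d$ governs the number of queries, Theorem~\ref{thm:factor} gives the best factor for a smaller number of queries, and Corollary~\ref{cor:threshold} gives the threshold stated in the abstract. We write $\binom{n}{\leq r}=\sum_{0\leq i\leq r}\binom{n}{i}$.

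The upper bounds count queries only. Minimizing an explicitly given ratio is NP-hard at every order: if $g(S)=1+|S|$ and $f(S)-1$ is $n$ times the number of edges of a graph inside $S$, then the minimizers are the maximum independent sets.

\begin{theorem}\label{thm:queries}
\leavevmode
\begin{enumerate}
\item[(a)] A deterministic algorithm reconstructs $f$ and $g$, and hence finds an optimal set, with at most $2M\binom{n}{\leq d}$ queries.
\item[(b)] Let $c<M$ and $s\leq n$ be positive integers that satisfy at least one of
\begin{align*}
\text{(i) } s\leq\Big\lceil\frac{d}{3c-1}\Big\rceil,\qquad
\text{(ii) } s\leq \min\Big\{d-1,\frac{k}{c}\Big\},\qquad
\text{(iii) } c\,k^{s-1}<M.
\end{align*}
Then achieving any factor smaller than $c+1$ requires at least $\frac23\binom{n}{s}-1$ queries.
\end{enumerate}
In particular, for fixed $k$ and $M$, exact optimization takes between $\Omega(n^{\lceil d/2\rceil})$ and $O(n^{d})$ queries, and the lower bound improves to $\Omega(n^{d-1})$ if $k\geq d-1$.
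\end{theorem}

\begin{proof}
Replacing $S$ by $E\setminus S$ exchanges the two directions of monotonicity, and swapping $f$ and $g$ exchanges minimization and maximization. For the rest of the note we therefore minimize, and ``of order $k$'' means non-increasing of order $k$. We write $T+v$ for $T\cup\{v\}$ and $T-v$ for $T\setminus\{v\}$.

We use two identities throughout. First, for $v\notin T\cup A$,
\begin{align}\label{eq:split}
q[T,A]=q[T+v,A]+q[T,A+v].
\end{align}
If $q$ is non-negative, integer-valued and of order $k$, and $|A|\leq k-1$, then all three terms are non-negative integers. In particular $q[T,A]$ is then non-increasing in $T$. Second, for integers $a\geq0$ and $i$, let $\beta_a(i)$ be the coefficient of $z^i$ in $(1-z)^{-a}$. It vanishes for $i<0$, equals $1$ for $i=0$, and equals $\binom{a+i-1}{i}$ for $i\geq 1$. For $a\geq 1$ and all $i$,
\begin{align}\label{eq:pascal}
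\beta_a(i)=\beta_a(i-1)+\beta_{a-1}(i).
\end{align}
By the definition of $d$ we have $\beta_k(d-1)<M\leq\beta_k(d)$.

\medskip
For the lower bound (b), we raise the denominator at one hidden set, as in~\cite{li}. The task is to find a function of small range that remains of order $k$ after this change. Let $J$ be the set of odd integers between $1$ and $\min\{k,s\}$, let $R$ be a uniformly random set of size $s$, and let $\delta_R(S)$ be $1$ for $S=R$ and $0$ otherwise. Put
\begin{align*}
u(S)=\sum_{j\in J}\beta_k(s-j-|S|),\qquad f=1+cu,\qquad g_R=1+c(u+\delta_R).
\end{align*}
By~\eqref{eq:split} and~\eqref{eq:pascal}, for $|A|\leq k$,
\begin{align*}
u[T,A]=\sum_{j\in J}\beta_{k-|A|}(s-j-|T|)\geq 0.
\end{align*}
The number $\delta_R[T,A]$ equals $(-1)^{|R\setminus T|}$ if $T\subseteq R\subseteq T\cup A$, and is zero otherwise. If it equals $-1$, then $j=|R\setminus T|=s-|T|$ belongs to $J$, and this index contributes $\beta_{k-|A|}(0)=1$ to $u[T,A]$. Hence $f$ and $g_R$ are of order $k$.

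Their values are integers between $1$ and $1+c\theta$, where $\theta=u(\emptyset)=\sum_{j\in J}\beta_k(s-j)$. We check that $c\theta<M$. For $s=1$ we have $\theta=1$, so let $s\geq2$.

In case (i), put $t=s-1$, $\ell=3c-1$ and $\mu=\min\{k-1,t\}\geq1$. Then $\ell t\leq d-1$. Since $|J|\leq 1+\mu/2\leq(3/2)^{\mu}$, we have $\theta\leq(3/2)^{\mu}\beta_k(t)$. Moreover,
\begin{align*}
\frac{\beta_k(\ell t)}{\beta_k(t)}=\prod_{i=1}^{k-1}\frac{\ell t+i}{t+i}\geq\Big(\frac{\ell+1}{2}\Big)^{\mu}\geq c\Big(\frac32\Big)^{\mu}.
\end{align*}
So $c\theta\leq\beta_k(\ell t)\leq\beta_k(d-1)<M$. In case (ii),
\begin{align*}
c\theta\leq c\sum_{i=0}^{s-1}\beta_k(i)=c\binom{k+s-1}{s-1}=\frac{cs}{k}\,\beta_k(s)\leq\beta_k(d-1)<M.
\end{align*}
In case (iii), we have $\beta_k(i)=k^i$ for $i\in\{0,1\}$ and $\beta_k(i)\leq\frac34k^i\leq k^i-k^{i-2}$ for $i\geq2$. By induction, $\beta_k(i)+\beta_k(i-2)+\beta_k(i-4)+\cdots\leq k^i$, and so $c\theta\leq ck^{s-1}<M$.

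Since $u(R)=0$, the ratio $f/g_R$ equals $1/(c+1)$ at $R$, and it equals $1$ everywhere else. Take an algorithm with at most $Q$ queries, fix its random bits, and run it on $(f,f)$. It names at most $Q+1$ sets, counting its output. Unless $R$ is one of them, it runs identically on $(f,g_R)$ and returns a set of ratio $1$. A factor below $c+1$ therefore forces $(Q+1)/\binom ns\geq 2/3$.

\medskip
For the upper bound (a), it suffices to reconstruct a function $q:2^E\rightarrow\{0,\ldots,M-1\}$ of order $k$ with $M\binom{n}{\leq d}$ queries, and to apply this to $f-1$ and $g-1$. As in~\cite{ch}, we add one element at a time and solve a triangular system for the M\"obius coefficients. The argument in~\cite{ch} relies on these coefficients being non-negative. Here they can be negative, so we locate their support in another way.

Fix $V\subseteq E$. Call $Z\subseteq V$ \emph{closed} if $q[Z,A]>0$ for every $A\subseteq V\setminus Z$ with $0\leq|A|\leq k-1$. We count the closed sets by an induction that combines those of Erd\H{o}s and Szekeres~\cite{es} and Sauer~\cite{sauer}.

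\smallskip
\noindent\emph{Claim. Let $T,A,W\subseteq V$ be pairwise disjoint, let $y=k-|A|\geq1$ and $r\geq0$, and suppose that $m=q[T,A]<\beta_y(r)$. Then at most $m\binom{|W|}{\leq r-1}$ closed sets $Z$ satisfy $T\subseteq Z\subseteq T\cup W$.}
\smallskip

We use induction on $w=|W|$. If $m=0$, then every such $Z$ has $q[Z,A]=0$ and is not closed. Let $m\geq1$. Then $\beta_y(r)\geq2$, so $r\geq1$ and $y\geq2$. The claim is now clear for $w=0$. Otherwise pick $v\in W$, and put $m_0=q[T+v,A]$ and $m_1=q[T,A+v]$. By~\eqref{eq:split} and~\eqref{eq:pascal},
\begin{align*}
m_0<\beta_y(r-1)\qquad\text{or}\qquad m_1<\beta_{y-1}(r).
\end{align*}
We count separately the sets that contain $v$ and those that do not. In the first case, the induction hypothesis for $(T+v,A,W-v,r-1)$ and $(T,A,W-v,r)$ gives at most
\begin{align*}
m_0\binom{w-1}{\leq r-2}+m\binom{w-1}{\leq r-1}\leq m\binom{w}{\leq r-1}
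\end{align*}
closed sets. In the second case, the hypothesis for $(T+v,A,W-v,r)$ and $(T,A+v,W-v,r)$ gives at most $(m_0+m_1)\binom{w-1}{\leq r-1}\leq m\binom{w}{\leq r-1}$. This proves the claim. Taking $T=A=\emptyset$, $W=V$ and $r=d$, we find at most $(M-1)\binom{|V|}{\leq d-1}$ closed sets.

Now suppose that $q$ is known on all subsets of $V$, so that the closed sets are known. Let $v\notin V$ and put $p(S)=q(S+v)$ for $S\subseteq V$. M\"obius inversion gives
\begin{align}\label{eq:mobius}
p(S)=\sum_{S\subseteq Z\subseteq V}\widehat p(Z),\qquad\text{where }\widehat p(Z)=p[Z,V\setminus Z].
\end{align}
If $Z$ is not closed, then $q[Z,A]=0$ for some $A\subseteq V\setminus Z$ with $|A|\leq k-1$. Since $q[\,\cdot\,,A]$ is non-negative and non-increasing,
\begin{align*}
\widehat p(Z)=\sum_{B\subseteq V\setminus(Z\cup A)}(-1)^{|B|}\,q[(Z\cup B)+v,A]=0.
\end{align*}
We query $p$ at the closed sets. Going through them in order of decreasing size, we obtain all the remaining coefficients from~\eqref{eq:mobius}. This determines $q$ on all subsets of $V+v$. Starting from $V=\emptyset$, the total number of queries is at most
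\[
1+(M-1)\sum_{i=0}^{n-1}\binom{i}{\leq d-1}=1+(M-1)\bigg(\binom{n}{\leq d}-1\bigg)\leq M\binom{n}{\leq d}.\qedhere
\]
\end{proof}

We next ask what can be achieved with too few queries for reconstruction. Put
\begin{align*}
\tau=\frac{d}{k+d}.
\end{align*}
Each additional factor of $n$ in the number of queries multiplies the approximation factor by $\tau$, up to constants. For example, if $t\geq 1$ is a fixed integer and $M\leq n^{1/10}$, the next theorem shows that the best factor with $n^{t+1/2}$ queries is $\Theta(1+M\tau^t)$, uniformly in $k$ and $M$. We have not optimized the numerical constants.

\begin{theorem}\label{thm:factor}
Let $t$ be an integer with $1\leq t<n$.
\begin{enumerate}
\item[(a)] A deterministic algorithm achieves factor $1+2M(2600\,\tau)^t$ with at most $2M^4\binom{n}{\leq t}$ queries.
\item[(b)] Achieving any factor smaller than $M(\tau/33)^t$ requires at least $\frac23\big(n/\log_2(2M)\big)^{t+1}-1$ queries.
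\end{enumerate}
\end{theorem}

\begin{proof}
We again begin with the lower bound (b). Let $D\geq0$ be the largest integer with $\binom{k+2D}{D}<M$, and put $N=k+2D$ and $\lambda=(D+1)/(N+2)$. Then
\begin{align}\label{eq:D}
2^D\leq\binom ND<M\leq\binom{N+2}{D+1}\leq(\ee/\lambda)^{D+1}.
\end{align}
We have $\lambda\geq\tau/3$. Indeed, if $k\leq D+1$, then $\lambda\geq1/3$. If $k\geq D+2$, then $\beta_k(2D+3)=\binom{N+2}{2D+3}\geq\binom{N+2}{D+1}\geq M$, so $d\leq3(D+1)$ and $\tau\leq3\lambda$. When $t>D$, it follows from~\eqref{eq:D} that $M(\tau/33)^t\leq1$, and there is nothing to prove. Assume that $1\leq t\leq D$.

For $0\leq a\leq k+1$ and $x\geq 0$, let $\phi_a(x)=\beta_{k+D+1-a}(D-x)$. This equals $\binom{N-a-x}{D-x}$ for $x\leq D$ and vanishes for $x>D$. For $a\leq k$, identity~\eqref{eq:pascal} reads $\phi_a(x)-\phi_a(x+1)=\phi_{a+1}(x)$. Also,
\begin{align}\label{eq:shift}
\phi_{a-b}(x+b)\leq\phi_a(x)\qquad\text{for }0\leq b\leq a\leq k.
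\end{align}
To see this, suppose that the left side is nonzero. Then the two binomial coefficients have the same upper index $N-a-x\geq2(D-x)$, and lower indices $D-x-b\leq D-x$.

We hide a random set in the manner of~\cite{sf,goemans}. Let $R$ be uniformly random of size $t+1$, let $c=\lfloor(M-1)/\binom ND\rfloor\geq1$, and define
\begin{align*}
f_R(S)=\begin{cases}1+c\,\phi_0(|S|)& R\not\subseteq S\\ 1& R\subseteq S,\end{cases}
\qquad
g_R(S)=\begin{cases}1+c\,\phi_0(|S|)& R\not\subseteq S\\ 1+c\,\phi_0(|S|-1)& R\subseteq S.\end{cases}
\end{align*}
Take disjoint $T,A$ with $x=|T|$ and $1\leq a=|A|\leq k$. If $R\not\subseteq T\cup A$, then $f_R[T,A]=g_R[T,A]=c\,\phi_a(x)$. Otherwise let $b=|R\setminus T|$. Using $\phi_0(i-1)=\phi_0(i)+\phi_1(i-1)$, we get
\begin{align*}
f_R[T,A]&=c\big(\phi_a(x)-(-1)^b\phi_{a-b}(x+b)\big),\\
g_R[T,A]&=c\big(\phi_a(x)+(-1)^b\phi_{a-b+1}(x+b-1)\big).
\end{align*}
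The first expression is non-negative by~\eqref{eq:shift}. The second is clearly non-negative for $b=0$, and for $b\geq1$ we apply~\eqref{eq:shift} with $b-1$. So both functions are of order $k$, with integer values between $1$ and $1+c\binom ND\leq M$.

Since $2c\geq c+1\geq M/\binom ND$ and $D/N\geq\lambda/2\geq\tau/6$,
\begin{align*}
\frac{g_R(R)}{f_R(R)}>c\,\phi_0(t)\geq\frac M2\cdot\frac{\binom{N-t}{D-t}}{\binom ND}=\frac M2\cdot\frac{\binom Dt}{\binom Nt}\geq\frac M2\Big(\frac{D}{\ee N}\Big)^t\geq M\Big(\frac{\tau}{33}\Big)^t.
\end{align*}
Both $f_R$ and $g_R$ agree with $f_0(S)=1+c\,\phi_0(|S|)$ unless $R\subseteq S$ and $|S|\leq D+1$. For a fixed $S$, this event has probability at most $(\log_2(2M)/n)^{t+1}$, by~\eqref{eq:D}. Run an algorithm with $Q$ queries and fixed random bits on $(f_0,f_0)$. Unless the event occurs for one of the at most $Q+1$ sets it names, it returns a set of ratio $1$ on $(f_R,g_R)$. A union bound proves (b).

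\medskip
We turn to (a). If $t\geq d$, Theorem~\ref{thm:queries} applies. If $k<128d$, then $\tau>1/129$ and the trivial factor $M$ suffices. So assume that $t<d$ and $k\geq128d$. In particular $d\geq2$, and hence $k<M$.

We approximate $f$ and $g$ by a truncated form of the recursion that counted the closed sets. Its thresholds are
\begin{align*}
\sigma_y=\frac{16dk}{y^2}\qquad(1\leq y\leq k).
\end{align*}
Note that $\sigma_k\leq1/8$, and define $\gamma>0$ by $\sigma_k^{\gamma}=\ee^{-t/d}$. From $M\leq\binom{k+d}{d}\leq(4k/d)^d=(64/\sigma_k)^d\leq\sigma_k^{-3d}$ we get $M^{\gamma}\leq\ee^{3t}$.

The error analysis rests on the inequality
\begin{align}\label{eq:potential}
x^{1+\gamma}+(1-x)^{1+\gamma}\Big(\frac{\sigma_{y-1}}{\sigma_y}\Big)^t\leq1\qquad\text{if }\sigma_y\leq\tfrac18\text{ and }\sigma_y\leq x\leq1.
\end{align}
Here $\sigma_y\leq1/8$ implies $y\geq2$. To prove~\eqref{eq:potential}, observe that $\sqrt z\,(1-z^{\gamma})$ is increasing on $(0,1/8]$. Indeed, its derivative has the sign of $1-(1+2\gamma)z^{\gamma}$, and $z^\gamma\leq\ee^{-2\gamma}$ on this interval. Therefore
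\begin{align*}
\sigma_y(1-\sigma_y^{\gamma})\geq\sqrt{\sigma_y\sigma_k}\,(1-\ee^{-t/d})\geq\frac{16d}{y}\cdot\frac{t}{2d}=\frac{8t}{y},
\end{align*}
and in particular $8t/y\leq1$. For $x<1$, the convexity of $z^{1+\gamma}$ now gives
\begin{align*}
\frac{1-x^{1+\gamma}}{1-x}\geq\frac{1-\sigma_y^{1+\gamma}}{1-\sigma_y}\geq1+\frac{8t}{y}\geq\ee^{4t/y}\geq\Big(\frac{y}{y-1}\Big)^{2t}=\Big(\frac{\sigma_{y-1}}{\sigma_y}\Big)^t,
\end{align*}
which implies~\eqref{eq:potential}. The case $x=1$ is trivial.

Let $q$ be $f-1$ or $g-1$. The recursive procedure receives pairwise disjoint sets $T,A,W$ with $y=k-|A|\geq1$, an integer $0\leq r\leq t$, and the value $m=q[T,A]$. It returns a non-negative function $L$ on the subsets of $W$ such that
\begin{align}\label{eq:error}
0\leq q[T\cup X,A]-L(X)\leq m^{1+\gamma}(8\sigma_y)^r\qquad\text{for all }X\subseteq W.
\end{align}
If $m=0$, $r=0$ or $\sigma_y>1/8$, it returns $L=0$, whose error is at most $m$. Otherwise, if $W=\emptyset$, it returns $L(\emptyset)=m$. In the remaining case it picks $v\in W$, evaluates $m_0=q[T+v,A]$, and sets $m_1=m-m_0=q[T,A+v]$. It then defines $L(X)$ and $L(X+v)$ for $X\subseteq W-v$ as follows.
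\begin{itemize}
\item If $m_0\leq\sigma_ym$, it obtains $L_0$ from $(T+v,A,W-v,r-1)$ and $L_1$ from $(T,A,W-v,r)$. It sets $L(X+v)=L_0(X)$ and $L(X)=L_1(X)$. Then~\eqref{eq:error} holds because $m_0^{1+\gamma}\leq\sigma_ym^{1+\gamma}$.
\item If $m_0>\sigma_ym$, it obtains $L_0$ from $(T+v,A,W-v,r)$ and $L_1$ from $(T,A+v,W-v,r)$. It sets $L(X+v)=L_0(X)$ and $L(X)=L_0(X)+L_1(X)$. By~\eqref{eq:split}, the error is non-negative and at most
\begin{align*}
m_0^{1+\gamma}(8\sigma_y)^r+m_1^{1+\gamma}(8\sigma_{y-1})^r.
\end{align*}
Since $r\leq t$, inequality~\eqref{eq:potential} with $x=m_0/m$ gives~\eqref{eq:error}.
\end{itemize}
The procedure makes at most $m\big(\binom{|W|}{\leq r}-1\big)$ evaluations. Indeed, by induction and Pascal's rule, the two recursive calls make at most $m\big(\binom{|W|}{\leq r}-2\big)$ evaluations in either case, and $m\geq1$.

Evaluating $q[T+v,A]$ from its definition would take $2^{|A|}$ queries. Instead we reconstruct the function $B\mapsto q((T+v)\cup B)$ on the ground set $A$, as in the proof of Theorem~\ref{thm:queries}(a). This function is of order $k$, and $|A|\leq k-2$ whenever an evaluation is made. The number of queries for one evaluation is therefore at most
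\begin{align*}
M\binom{k-2}{\leq d}\leq M\binom{k+d-2}{d}=M\cdot\frac{k-1}{d}\,\beta_k(d-1)<M^3.
\end{align*}

We query $\emptyset$ and run the procedure on $(\emptyset,\emptyset,E,t)$ for both functions. By~\eqref{eq:error}, the error is at most $\varepsilon\, q(\emptyset)$, where
\begin{align*}
\varepsilon=(128\,\ee^3d/k)^t\leq(129\,\ee^3\tau)^t\leq(2600\,\tau)^t.
\end{align*}
Adding $1$ to the outputs, we obtain functions $\tilde f,\tilde g\geq1$ with
\begin{align*}
\tilde f\leq f\leq\tilde f+\varepsilon M,\qquad \tilde g\leq g\leq\tilde g+\varepsilon g(\emptyset).
\end{align*}
Let $S_1$ minimize $(\tilde f+\varepsilon M)/\tilde g$. We query $S_1$ and return the better of $S_1$ and $\emptyset$. In total we have made at most $2M^4\binom{n}{\leq t}$ queries.

Let $S^*$ be optimal, let the returned set have ratio $\alpha\,h(S^*)$, and put $z=\varepsilon g(\emptyset)/g(S^*)$. Since $h(\emptyset)\leq M/g(\emptyset)$ and $f(S^*)\geq1$, we have $\alpha z\leq\varepsilon M$. If $z<1$, then also
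\begin{align*}
h(S_1)\leq\frac{\tilde f(S_1)+\varepsilon M}{\tilde g(S_1)}\leq\frac{\tilde f(S^*)+\varepsilon M}{\tilde g(S^*)}\leq\frac{(1+\varepsilon M)f(S^*)}{(1-z)\,g(S^*)}.
\end{align*}
Hence $\alpha(1-z)\leq1+\varepsilon M$, and this is trivially true for $z\geq1$ as well. Adding the two inequalities gives $\alpha\leq1+2\varepsilon M$.
\end{proof}

Finally we return to the theorem of~\cite{li}. If the values are unrestricted, Theorem~\ref{thm:queries}(b)(iii) with $k=n$ extends it to functions of all orders at once. For fixed $k$, any given constant factor needs $\Omega(2^n/\sqrt n)$ queries already for some $M=O(n^{k-1})$, by case (i). This range is optimal up to a constant, since by Theorem~\ref{thm:queries}(a) an exact optimum takes $2^{o(n)}$ queries when $M=o(n^{k-1})$. For polynomially bounded values, the hardness ends exactly when the order becomes a power of the range.

\begin{corollary}\label{cor:threshold}
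Let $k$ and $M$ depend on $n$, with $M\rightarrow\infty$ and $M\leq n^{O(1)}$. Polynomially many queries achieve a bounded factor if and only if $k=M^{\Omega(1)}$, and in that case they find an optimal set. If $k=M^{o(1)}$, every factor achieved with polynomially many queries is at least $M^{1-o(1)}$.
\end{corollary}

\begin{proof}
Suppose that $M\leq k^b$ for a constant integer $b$. Then $k\rightarrow\infty$, and $\beta_k(b+1)\geq k^{b+1}/(b+1)!\geq M$ for large $n$. So $d\leq b+1$, and the algorithm of Theorem~\ref{thm:queries}(a) makes polynomially many queries.

Suppose that $k=M^{o(1)}$, and consider an algorithm with at most $n^t$ queries for a constant integer $t$. Take $s=t+1$ and $c=\lceil M/k^t\rceil-1$. For large $n$ we have $c\geq1$, condition (iii) of Theorem~\ref{thm:queries}(b) holds, and $n^t<\frac23\binom ns-1$. So the factor achieved is at least $c+1\geq M/k^t=M^{1-o(1)}$. Whenever $k$ is not $M^{\Omega(1)}$, this argument applies along a subsequence of values of $n$, and the factor is unbounded.
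\end{proof}

\end{document}
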